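Claude

*Autonomous unpublished manuscript*

EXACT ERROR EXPONENTS FOR BOUNDS ESTIMATION IN MIXTURE MODELS WITH VERIFICATION

Abstract

This paper determines how accurately one can estimate the sharp bounds on a conditional mean when the data are contaminated and some observations are verified. With $d$ continuous covariates, Sherman (2002) obtains the rate $n^{-2/(d+4)}$ under smoothness conditions on the covariate density, the verification probability, and the outcome distribution. We prove finite sample upper and lower bounds, with matching exponents, on the probability of an error of any given size. They hold for every covariate distribution and every verification probability, both unknown, and the only tail condition is a variance bound. The optimal exponent equals that of ordinary regression on the verified subsample. We deduce the optimal rate, and its exact constant at high confidence, for every order of smoothness. The results allow verified data to be scarce near the point of interest and allow the bounds to have kinks.

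## 1. Introduction

A sample often mixes observations from a population of interest with observations from elsewhere. A laboratory may measure the wrong compound, or a student may be tested in a language she does not read. The mean of interest is then unidentified, although Horowitz and Manski (1995) show that it can be bounded. Narrower bounds are available when some observations are verified to come from the right population. Lambert and Tierney (1997) estimate such bounds by likelihood methods. Sherman (2002) derives the sharp bounds in a regression setting, and Dominitz and Sherman (2004, 2006) develop the model further and apply it to pollutant measurements and test scores.

The main asymptotic result of Sherman (2002), his Theorem 10, is that kernel analogs of the bounds converge at rate $n^{-2/(d+4)}$. It requires a positive covariate density and two derivatives of that density, of the verification probability, and of the distribution, density, and quantile functions of the unverified outcomes. It does not say what other estimators can achieve, or how accuracy depends on the amount of verification.

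We answer both questions. Suppose the bound is within a known tolerance of a linear combination of $K$ known functions, such as a Taylor polynomial. We define an explicit quantity $J(\epsilon)$ that depends on the data distribution only through the verified covariates. For each $\eta\in(0,1)$, we construct an estimator whose error exceeds $\epsilon$ with probability at most

$$C\,[1-(1-\eta)J((1-\eta)\epsilon)]^n ,$$

where $C$ depends only on $K$ and $\eta$. No estimator can improve on $[1-J(\epsilon)]^n$, apart from a lower order factor. With $s$ derivatives, the rate becomes $n^{-s/(2s+d)}$, and we find its best constant as the error probability tends to zero.

The closest nonparametric result we know is that of Yadlowsky et al. (2022). They study a sensitivity bound whose defining equation is the special case of ours in which verification is an independent coin toss. Assuming that the bound is smooth and the covariate density is bounded above and below, they obtain the $L_2$ rate $(\log n/n)^{s/(2s+d)}$. Semenova, Khandamiryan, and Korobka (2026) give efficient root-$n$ estimators of related bounds aggregated over covariates. Neither paper treats optimal error probabilities at a covariate value.

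More is known about ordinary means. Our approximately linear model is that of Sacks and Ylvisaker (1978). Donoho (1994) characterizes optimal accuracy in convex Gaussian regression models, Korostelev (1996) finds exact large deviation asymptotics in Gaussian nonparametric regression, and Gaïffas (2005) treats vanishing covariate densities. Under a variance bound alone, Catoni (2012) obtains exponential error bounds for a mean, and Ben-Hamou and Guyader (2023) do so for Lipschitz regression. Van Parys and Zwart (2026) find the optimal exponent for a mean, which is the case of our problem with full verification and no covariates.

Verification adds two difficulties. The bound solves a nonlinear equation whose unknown slope can vary arbitrarily with the covariates, between the verification probability and one. Also, the model is not convex: a mixture of two distributions with smooth bounds need not have a smooth bound. We use pairwise tests, following Le Cam (1973) and Birgé (2006), with a damped score in the manner of Catoni (2012). Two further ingredients make the result uniform. A variance inequality ties the noise in the score to the verification probability, and a taper removes the covariate distribution from the entropy of the tests.

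Section 2 describes the model, and Section 3 writes the bound as a root. Section 4 contains the estimators, the main theorems, and their asymptotic consequences. Section 5 concludes. The longer proofs are in an appendix.

## 2. Mixture Models with Verification

We observe $(Y,X,V)$, where $Y=Y_1Z+Y_0(1-Z)$. Here $Y_1$ is the outcome of interest, $Y_0$ is spurious, $Z$ is a latent indicator, and $V$ indicates verification. The covariate $X$ takes values in any measurable space. Fix a version of the conditional distribution given $X=x$, and denote its probabilities and expectations by $\mathbb P_x$ and $\mathbb E_x$. For a known increasing function $M$, put $W=M(Y)$. Contamination with verification means the following.

A1. $v_x:=\mathbb P_x\{V=1\}>0$.

A2. $Z=1$ whenever $V=1$.

A3. $\mathbb E_xM(Y_1)=\mathbb E_x[M(Y_1)\mid Z=1]$.

A *selection* is an indicator $S\ge V$, which may depend on the observation and on independent randomization. By A2 and A3, $\mathbb E_xM(Y_1)$ is the mean of $W$ over some selection. It is therefore at least

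$$\lambda(x)=\inf_S\,\mathbb E_x[W\mid S=1].\tag{1}$$

Among selections with $\mathbb P_x\{S=1\}=v_x/p$, the mean is smallest when the lowest unverified outcomes are kept. This smallest mean is the function $L_x(p)$ of Sherman (2002), so $\lambda$ is his sharp lower bound $\lambda_4$. We treat only the lower bound. For the upper bound, replace $W$ by $-W$ in all assumptions and results.

It is convenient to allow unverified outcomes to equal $+\infty$, with $0\cdot\infty=0$. We write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$.

## 3. Sharp Bounds

In this section, we replace the optimization in (1) by an equation. The device is due to Dinkelbach (1967), and similar equations appear in Yadlowsky et al. (2022) and Semenova et al. (2026). For real $t$, define

$$S_t=\max(V,1\{W<t\}),\qquad m_t(x)=\mathbb E_x[W\mid S_t=1],$$

$$\psi(t)=S_t(W-t)=V(W-t)-(1-V)(t-W)^+ .$$

We call $m_t$ a trimmed mean. The score $\psi$ is continuous and nonincreasing, and

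$$\psi(t)\le S(W-t)\quad\text{for every selection }S.\tag{2}$$

THEOREM 1. *Suppose A1 holds and $\mathbb E_x[V|W|+W^-]<\infty$. Then $\lambda(x)$ is the unique root of $\mathbb E_x\psi(t)=0$, and $S_{\lambda(x)}$ attains (1). Also, $m_t(x)\ge\lambda(x)$ for all $t$, and $m_t(x)\le t$ for $t\ge\lambda(x)$.*

PROOF. The function $\mathbb E_x\psi(t)$ is continuous and decreases at rate at least $v_x$, so it has a unique root $t^*$. By (2), every selection has mean at least $t^*$, with equality for $S_{t^*}$. The remaining claims follow from (1) and the identity $\mathbb E_x\psi(t)=\mathbb P_x\{S_t=1\}(m_t(x)-t)$. □

## 4. Estimation and Asymptotics

Section 4.1 gives the main results. Section 4.2 applies them when the bound is smooth. Section 4.3 applies them when the trimmed means are smooth, which is the setting of Sherman's Theorem 10.

### 4.1 Optimal Error Probabilities

Fix a covariate value $x_0$. Let $\sigma>0$ be known. Let $\phi$ and $b$ be known measurable functions of $x$, with values in $\mathbb R^K$ and $[0,\infty]$, such that $\phi(x_0)\neq0$ and $b(x_0)=0$.

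E0. The observations $(W_i,X_i,V_i)$, $i=1,\dots,n$, are iid, and the conditions of Theorem 1 hold for all $x$.

E1. For some $\beta_0\in\mathbb R^K$, $|\lambda(x)-\phi(x)'\beta_0|\le b(x)$ for all $x$.

E2. If $b(x)<\infty$, then $\mathrm{Var}_x(W\mid S=1)\le\sigma^2$ for every selection $S\le S_{\lambda(x)}$.

Assumption E1 covers linear models, Taylor approximations of any order, and discrete covariates. Observations with $b(X_i)=\infty$ are simply ignored. Assumption E2 holds with $\sigma=1/2$ whenever $W\in[0,1]$, as when bounding a probability. It also holds if $\mathbb E_xW^2\le\sigma^2v_x$. We place no condition on the distribution of $X$, and $v_x$ need not be continuous or bounded away from zero.

Define $g(x,u)=(|u|-b(x))^+/\sigma$ and $j(g)=1-(1+g^2)^{-1/2}$. The key quantity is

$$J(\epsilon)=\inf_{\delta:\ \phi(x_0)'\delta=\epsilon}\ \mathbb E\big[V\,j\big(g(X,\phi(X)'\delta)\big)\big].$$

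It lies in $[0,1)$, and rescaling $\delta$ shows that it is nondecreasing in $\epsilon>0$.

To construct the estimators, fix $\eta\in(0,1)$ and put $R=\log(112/\eta)$. Let $\chi(z)$ be $\operatorname{arcsinh}z$ clipped to $[-R,R]$. Define

$$k(g)=\frac{g}{\sqrt{1+g^2}},\qquad \theta(x,u)=\min\Big\{1,\ \frac{(1-b(x)/|u|)^+}{\eta}\Big\}^K,\qquad\theta(x,0)=0.$$

The function $\theta$ is the taper. Let $\psi_i$ be the score of observation $i$, and put $u_i=\phi(X_i)'\delta$. We compare $\beta$ with $\beta+2\delta$ by evaluating the scores at their midpoint:

$$T(\beta,\delta)=\sum_{i=1}^n\theta(X_i,u_i)\,\chi\Big(\operatorname{sgn}(u_i)\,k(g(X_i,u_i))\,\psi_i\big(\phi(X_i)'(\beta+\delta)\big)/\sigma\Big).$$

Negative values favor $\beta$. Let

$$\mathcal C_\epsilon=\{\beta:\ T(\beta,\delta)<0\text{ whenever }|\phi(x_0)'\delta|>\epsilon\},$$

and let $I_\epsilon$ be the closed convex hull of $\{\phi(x_0)'\beta:\beta\in\mathcal C_\epsilon\}$. Since $T(\beta+2\delta,-\delta)=-T(\beta,\delta)$, both $\beta$ and $\beta+2\delta$ can lie in $\mathcal C_\epsilon$ only if $|\phi(x_0)'\delta|\le\epsilon$. Thus $I_\epsilon$ has length at most $2\epsilon$. These intervals increase with $\epsilon$.

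Let $\hat\lambda_\epsilon$ be the midpoint of $I_\epsilon$. Let $\hat\lambda$ be the midpoint of the intersection of all nonempty $I_r$ with $r>0$ rational. Set either estimator to zero when it is undefined. Then

$$\lambda(x_0)\in I_\epsilon\quad\text{implies}\quad|\hat\lambda_\epsilon-\lambda(x_0)|\le\epsilon\ \text{ and }\ |\hat\lambda-\lambda(x_0)|\le2\epsilon.\tag{3}$$

Neither estimator uses the distribution of $(X,V)$, and $\hat\lambda$ does not use $\epsilon$. Because $T$ is continuous in $(\beta,\delta)$, the projection theorem makes both estimators measurable on the completed sample space.

THEOREM 2. *There is a constant $C$, depending only on $K$ and $\eta$, such that under E0 through E2, for all $n\ge1$ and $\epsilon>0$,*

$$\mathbb P\{\lambda(x_0)\notin I_\epsilon\}\le C\,[1-(1-\eta)J((1-\eta)\epsilon)]^n .$$

*The same bound holds for $\mathbb P\{|\hat\lambda_\epsilon-\lambda(x_0)|>\epsilon\}$ and $\mathbb P\{|\hat\lambda-\lambda(x_0)|>2\epsilon\}$.*

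PROOF. See Appendix. □

For the converse, fix any distribution of $X$ and any measurable function $v_x\in(0,1]$. Let $\mathcal P$ be the class of all models with these two components that satisfy E0 through E2.

THEOREM 3. *For all $n\geq 1$ and $\epsilon>0$, and every estimator $\tilde\lambda$, including those that know the distribution of $(X,V)$,*

$$\sup_{\mathcal P}\mathbb P\{|\tilde\lambda-\lambda(x_0)|\ge\epsilon\}\ \ge\ \frac12\,[1-J(\epsilon)]^n\exp\Bigg(-\sqrt{\frac{2nJ(\epsilon)}{1-J(\epsilon)}}\Bigg).$$

PROOF. We use the two-point distributions that minimize Hellinger distance for given means and variances (Nishiyama, 2020). Take $\delta$ with $\phi(x_0)'\delta=\epsilon$. At $x$, put $u=\phi(x)'\delta$, $g=g(x,u)$, and $\rho=\sqrt{1+g^2}$.

Under $P_\pm$, let unverified outcomes equal $\sigma\rho$. Let verified outcomes take the values $\sigma\rho$ and $-\sigma\rho$, with mean $\pm\sigma\operatorname{sgn}(u)g$. Their variance is $\sigma^2$. The unverified outcomes exceed the verified mean, so $S_{\lambda(x)}=V$ and $\lambda(x)=\pm\sigma\operatorname{sgn}(u)g$. Hence $P_\pm\in\mathcal P$, with $\beta_0=\pm\delta$ and $\lambda(x_0)=\pm\epsilon$.

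Let $p_\pm$ be densities of $P_\pm$, and put $D=\mathbb E[Vj(g)]$. The two verified distributions have affinity $1/\rho$, so $\int\sqrt{p_+p_-}=1-D$. Let $Q$ have density $\sqrt{p_+p_-}/(1-D)$, and put $\ell=\frac12\log(p_+/p_-)$. Under $Q$, the variable $\ell$ is symmetric and $|\ell|=V\operatorname{arcsinh}g$. The inequality $z^2\le2(\cosh z-1)$ gives $(\operatorname{arcsinh}g)^2/\rho\le2j(g)$. Therefore $\mathbb E_Q\ell^2\le2D/(1-D)$.

No estimate is at distance less than $\epsilon$ from both $\epsilon$ and $-\epsilon$. So the two error probabilities sum to at least

$$\int\min(p_+^{\otimes n},p_-^{\otimes n})=(1-D)^n\,\mathbb E_Q\exp\Big(-\Big|\sum_i\ell_i\Big|\Big)\ge(1-D)^n\exp\Big(-\sqrt{2nD/(1-D)}\Big),$$

by Jensen's inequality. Let $D$ approach $J(\epsilon)$. □

Define the minimax error probability

$$\Pi_n(\epsilon)=\inf_{\tilde\lambda}\sup_{\mathcal P}\mathbb P\{|\tilde\lambda-\lambda(x_0)|>\epsilon\}.$$

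REMARK 1. Apply Theorem 2 at $\epsilon$ and Theorem 3 at $(1+\eta)\epsilon$. Let $n\to\infty$ and then $\eta\to0$. At every continuity point of $J$, we get

$$n^{-1}\log\Pi_n(\epsilon)\to\log[1-J(\epsilon)].$$

Without covariates, $J(\epsilon)=v\,[1-(1+\epsilon^2/\sigma^2)^{-1/2}]$, where $v$ is the verification probability.

REMARK 2. Consider instead estimating $\mathbb E_{x_0}[W\mid V=1]$, with E1 imposed on the verified mean and E2 on the verified variance. Theorem 2 applies after the unverified outcomes are recoded as $+\infty$, and the proof of Theorem 3 applies unchanged. The sharp bound therefore has the same optimal exponent as regression on the verified subsample.

### 4.2 Smooth Bounds

From now on, $X\in\mathbb R^d$ with $d\ge1$. Fix $s,L,r_0>0$. Let $\phi(x)$ list the monomials in $x-x_0$ of degree less than $s$. Let $b(x)=L|x-x_0|^s$ for $|x-x_0|\le r_0$, and $b(x)=\infty$ elsewhere. By Taylor's theorem, E1 holds for some $L$ and $r_0$ when $\lambda$ is Hölder of order $s$ near $x_0$.

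E3. $X$ has a density $f$ on $\{|x-x_0|\le r_0\}$, and for some $a\ge0$ and $w>0$,

$$\liminf_{x\to x_0}\ f(x)v_x/|x-x_0|^a\ \ge\ w .$$

The usual case is $a=0$. When $a>0$, verified data may thin out near $x_0$. Define

$$q=2+\frac{d+a}{s},\qquad A=\min_p\int\big[(|p(z)|-|z|^s)^+\big]^2|z|^a\,dz,\qquad B=\frac{wA}{2\sigma^2L^{(d+a)/s}},$$

where $p$ ranges over polynomials of degree less than $s$ with $p(0)=1$.

THEOREM 4. *Suppose E3 holds.*

*(i) Uniformly over $\mathcal P$, $\hat\lambda-\lambda(x_0)=O_p(n^{-s/(2s+d+a)})$.*

*(ii) If the ratio in E3 converges to $w$, then this rate is optimal. Moreover, whenever $\epsilon_n\to0$ and $n\epsilon_n^q\to\infty$,*

$$\log\Pi_n(\epsilon_n)=-(1+o(1))\,Bn\epsilon_n^q .$$

PROOF. Put $B_\eta=(1-\eta)^{q+2}B$. By Theorem 2, Lemma 5A, and the monotonicity of $J$, there is an $r_1>0$ such that

$$\mathbb P\{\lambda(x_0)\notin I_r\}\le C\exp\big(-B_\eta n\min(r,r_1)^q\big)\quad\text{for all }r>0.\tag{4}$$

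For (i), take $r$ to be a large multiple of $n^{-1/q}$ and use (3). In (ii), Lemma 5A gives $J(\epsilon)\sim B\epsilon^q$. Theorem 3 at $\epsilon=n^{-1/q}$ then proves that the rate is optimal. For the last claim, apply (4) at $\epsilon_n$ and Theorem 3 at $(1+\eta)\epsilon_n$, and let $\eta\to0$. □

REMARK 3. For $s\le2$, the integral defining $A$ is convex and even in the slope of $p$, so $p\equiv1$ is optimal. Let $s=2$ and $a=0$, and let $\kappa_d$ be the volume of the unit ball. Then $A=8\kappa_d/[(d+2)(d+4)]$. Suppose $f(x)v_x$ is continuous and positive at $x_0$. If $\alpha\to0$ and $\log(1/\alpha)=o(n)$, the smallest error that can be guaranteed with probability $1-\alpha$ is asymptotic to

$$\left[\frac{(d+2)(d+4)\,\sigma^2L^{d/2}\log(1/\alpha)}{4\kappa_d\,n\,f(x_0)\,v_{x_0}}\right]^{2/(d+4)} .$$

Next, write $X=(X_1,X_2)$. When $Y_1$ is independent of $X_1$ given $X_2$, Sherman (2002, Theorem 6) obtains the lower bound $\sup_{x_1}\lambda(x_1,x_2)$. He leaves open primitive conditions for estimating it. For $x\in[0,1]^d$, let $\hat\lambda(x)$ be the estimator $\hat\lambda$ computed at the nearest point of a grid of mesh $n^{-1/\min(s,1)}$.

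THEOREM 5. *Suppose $X\in[0,1]^d$ has density $f$, with $f(x)v_x\ge w>0$. Suppose $\lambda$ is Hölder of order $s$, and E0 through E2 hold at every $x_0$ with the same $L$, $r_0$, and $\sigma$. Then*

$$\sup_{x_2}\Big|\sup_{x_1}\hat\lambda(x_1,x_2)-\sup_{x_1}\lambda(x_1,x_2)\Big|\le\sup_x|\hat\lambda(x)-\lambda(x)|=O_p\big((\log n/n)^{s/(2s+d)}\big).$$

PROOF. The inequality is immediate. Each $x_0$ is a corner of a cube of side $1/2$ inside $[0,1]^d$. Bound $J$ below by integrating over this cube only, with density $w$. By reflection, the result does not depend on $x_0$. The proof of Lemma 5A, restricted to an orthant, shows that it is at least $c\epsilon^{2+d/s}$ for small $\epsilon$, where $c>0$.

Take $\epsilon^{2+d/s}$ to be a large multiple of $\log n/n$, and sum the bound of Theorem 2 over the polynomially many grid points. Moving to the nearest grid point changes $\lambda$ by $O(1/n)$. □

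### 4.3 Smooth Trimmed Means

If $W$ has atoms, then $\lambda=\min_tm_t$ can have a kink even though every $m_t$ is smooth. We now show that such kinks affect neither the rate nor the constant. Keep $\phi$ and $b$ as in Section 4.2, and assume the following for every $t\le\lambda(x_0)+\sigma/2$.

E1′. For some $\beta_t$, $|m_t(x)-\phi(x)'\beta_t|\le b(x)$ for all $x$.

E2′. If $b(x)<\infty$, then $\mathrm{Var}_x(W\mid S_t=1)\le\sigma^2$.

Define $\mathcal P'$ like $\mathcal P$, but with E1′ and E2′ in place of E1 and E2, and with $|\lambda(x_0)|\le\Lambda$. The constant $\Lambda>0$ is arbitrary and need not be known.

Let $h=n^{-1/q}$, and let $\mathcal G$ consist of the multiples of $h$ in $[-1/h,1/h]$. For each $t\in\mathcal G$, recode the data by using $S_t$ as the verification indicator and setting $W=+\infty$ when $S_t=0$. Let $I_{t,\epsilon}$, $\hat m_{t,\epsilon}$, and $\hat m_t$ be the interval and the two estimators of Section 4.1 for the recoded data. Define

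$$\check\lambda=\min_{t\in\mathcal G}\max(t,\,2\hat m_t-t),\qquad\check\lambda_\epsilon=\min\{\hat m_{t,\epsilon}:\ t\in\mathcal G,\ |t-\check\lambda|\le5\epsilon\},$$

with an empty minimum read as zero.

THEOREM 6. *Theorem 4 remains true with $\mathcal P'$ in place of $\mathcal P$ and $\check\lambda$ in place of $\hat\lambda$.*

PROOF. Write $\lambda$ and $m_t$ for their values at $x_0$. Let $h\le\epsilon\le\sigma/20$, and take $n$ so large that $\Lambda+h\le1/h$. For $t\le\lambda+10\epsilon$, the recoded model has bound $m_t(\cdot)$ and satisfies E0 through E2. Since $S_t\ge V$, its function $J$ is no smaller than the original one. So (4) applies to $m_t$ and $I_{t,r}$.

Put $r_t=\epsilon$ if $|t-\lambda|\le10\epsilon$, and $r_t=(\lambda-t)/4$ if $t<\lambda-10\epsilon$. Consider the event that $m_t\in I_{t,r_t}$ for all grid points $t\le\lambda+10\epsilon$. For each integer $l\ge1$, at most $21\epsilon/h$ of these points have $l\epsilon\le r_t<(l+1)\epsilon$. The event therefore fails with probability at most

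$$21C\,\frac\epsilon h\sum_{l\ge1}\exp(-lB_\eta n\epsilon^q)+3Ch^{-2}\exp(-B_\eta nr_1^q).\tag{5}$$

Suppose the event occurs, and use (3) and Theorem 1. If $t<\lambda-4\epsilon$, then $2\hat m_t-t\ge2\lambda-4r_t-t\ge\lambda$. Hence $\check\lambda\ge\lambda-4\epsilon$. At the grid point $t_0\in[\lambda,\lambda+h)$ we have $m_{t_0}\le t_0$, so $\check\lambda\le t_0+4\epsilon\le\lambda+5\epsilon$. Taking $\epsilon$ to be a large multiple of $h$ in (5) proves (i).

On the same event, the window defining $\check\lambda_\epsilon$ contains $t_0$ and lies within $10\epsilon$ of $\lambda$. Thus $\lambda-\epsilon\le\check\lambda_\epsilon\le\lambda+\epsilon+h$. In (ii), $h=o(\epsilon_n)$. With $\epsilon=\epsilon_n-h$, the logarithm of (5) is $-(1+o(1))B_\eta n\epsilon_n^q$. Let $\eta\to0$ to get the upper bound.

Finally, the models in the proof of Theorem 3 have $S_t=V$ for $t\le\sigma$. They belong to $\mathcal P'$ when $\epsilon\le\min(\sigma/2,\Lambda)$, so the lower bounds carry over. □

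REMARK 4. With $s=2$ and $a=0$, Theorem 6 gives the rate of Sherman's Theorem 10, proves it optimal over $\mathcal P'$, and supplies the constant in Remark 3. Its assumptions hold, for suitable constants, if the following are true near $x_0$: the density $f$ is bounded away from zero, $\mathbb E_xW^2$ is bounded, and $v_x$, $\mathbb P_x\{S_t=1\}$, and $\mathbb E_x[S_tW]$ have bounded first and second derivatives, uniformly in $t$. No derivative of $f$ is needed, nor any condition on an outcome density or quantile function.

The conditions on $v_x$ and $\mathbb P_x\{S_t=1\}$ follow from Sherman's D5 and D6. Conditions like those on $\mathbb E_x[S_tW]$ and $\mathbb E_xW^2$ must also be added to his list. As printed, it does not restrict how the verified mean varies with $x$, and it asks only for first moments. For example, let $d=0$, let unverified outcomes be uniform on $[1,2]$, and let verified outcomes be symmetric stable with index $3/2$. His estimator then eventually equals the verified sample mean, whose error has order $n^{-1/3}$.

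REMARK 5. Theorems 4 and 6 must use different estimators when $s>2$. Let $X$ be uniform on $\{|x|\le1/2\}$, with $x_0=0$, $v_x=1/2$, and $\sigma=1$. Let unverified outcomes equal $0$, and let verified outcomes equal $\pm1$ with mean $m(x)$. Each trimmed mean is $m$ or $m/2$, so $\lambda=\min(m,m/2)$.

Put $p(x)=|x|^2-\epsilon$. If $m=p$, all trimmed means are quadratic and $\lambda(0)=-\epsilon$. If $m=\max(p,p/2)$, then $\lambda=p/2$ is quadratic and $\lambda(0)=-\epsilon/2$. These means differ by at most $\epsilon/2$, and only on $\{|x|^2<\epsilon\}$. The squared Hellinger distance between the two models is therefore $O(\epsilon^{2+d/2})$. By the two-point testing bound, no estimator has error $o_p(n^{-2/(d+4)})$ uniformly over $\mathcal P\cup\mathcal P'$, however large $s$ is.

## 5. Summary and Directions for Future Work

We have found the optimal error exponent for estimating contamination with verification bounds, for every covariate distribution and verification probability. It equals the exponent for regression on the verified data. Optimal rates and constants follow whether smoothness is assumed of the bound or of the trimmed means.

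Several problems remain. The estimators require $\sigma$ and $b$, and computing them involves a nonconvex search in fixed dimension. Our constant $C$ is large and grows quickly with $K$, so the intervals are not yet a practical method of inference. The exact constants concern error probabilities that tend to zero. At a fixed error probability we obtain the optimal rate, but neither the best constant nor a limiting distribution.

## APPENDIX

Until Lemma 5A, assume E0 through E2, and rescale so that $\sigma=1$. Points with $b(x)=\infty$ contribute zero to every sum and are disregarded. Constants $C$ depend only on $K$ and $\eta$. With $\rho=\sqrt{1+g^2}$, note that

$$k(g)^2=j(g)(2-j(g))\le2j(g),\qquad j(g)=\frac{g^2}{\rho(\rho+1)} .$$

The second identity gives $j(g/2)\ge j(g)/4$.

Put $\Delta=W-\lambda(X)$, $S^*=S_{\lambda(X)}$, and $\xi=S^*\Delta$. By Theorem 1, $\mathbb E_x\xi=0$.

LEMMA 1A. *$\mathbb E_x\xi^2\le4v_x$.*

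PROOF. If $\mathbb P_x\{S^*=1\}\le2v_x$, apply E2 to $S^*$. Otherwise, let $V_0$ indicate the lowest unverified outcomes, of total probability $v_x$, with ties broken at random. Then $V+V_0\le S^*$.

Let $\Delta$ have mean $a_1$ and variance $s_1^2$ given $V=1$. Let it have mean $-a_0$ and variance $s_0^2$ given $V_0=1$. We have $a_0\ge0$ and $v_xa_1=\mathbb E_x[(S^*-V)|\Delta|]\ge0$. Assumption E2, applied to $V+V_0$, gives

$$(s_1^2+s_0^2)/2+(a_1+a_0)^2/4\le1 .$$

Where $S^*-V-V_0=1$, we have $|\Delta|\le a_0$. This part contributes at most $a_0v_xa_1$ to $\mathbb E_x\xi^2$. Hence

$$\mathbb E_x\xi^2\le v_x(s_1^2+a_1^2+s_0^2+a_0^2+a_0a_1)\le4v_x .\qquad\square$$

By independently thinning the unverified part of $S^*$, construct a selection $S\le S^*$ with

$$\mathbb P_x\{S=1\}=\min(\mathbb P_x\{S^*=1\},\,5v_x).$$

Write $O=(W,X,V,S)$. For $g\ge0$, define

$$y_1(g)=\xi-Sg,\qquad y_2(g)=-\psi(\lambda(X)-g).$$

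The second function equals $-\Delta-g$ if $V=1$ and $(-\Delta-g)^+$ if $V=0$. So both functions are continuous and nonincreasing, and

$$-|\xi|-Sg\le y_l(g)\le|\xi|,\qquad l=1,2.\tag{6}$$

With $g=g(X,u)$, let $F(O,u)=\theta(X,u)\,\chi(k(g)y_l(g))$, where $l=1$ for $u\ge0$ and $l=2$ for $u<0$. Put $F_\delta(O)=F(O,\phi(X)'\delta)$.

Let $u=\phi(X)'\delta$. If $u>b(X)$, then E1 gives $\phi(X)'(\beta_0+\delta)\ge\lambda(X)+g$, and (2) gives $\psi(\lambda(X)+g)\le\xi-S^*g\le y_1(g)$. If $u<-b(X)$, then $\phi(X)'(\beta_0+\delta)\le\lambda(X)-g$. By the monotonicity of $\psi$ and $\chi$,

$$T(\beta_0,\delta)\le\sum_iF_\delta(O_i).\tag{7}$$

Finally, define

$$\Gamma(\delta)=\mathbb E\big[V\,\theta(X,\phi(X)'\delta)\,j(g(X,\phi(X)'\delta))\big].$$

LEMMA 2A. *$\mathbb E\exp(F_\delta)\le1-(1-\eta/4)\Gamma(\delta)$.*

PROOF. Fix $x$ and $g>0$, and drop the arguments of $j$ and $k$. Let $\tilde S$ be an indicator with $\mathbb E_x\tilde S=p$. Let $\zeta$ be square integrable, with $\mathbb E_x\zeta=0$ and $\mathbb E_x[\zeta\tilde S]\ge0$. Put $z=k(\zeta-\tilde Sg)$. Then

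$$\mathbb E_xz=-pg^2/\rho,\qquad\mathbb E_x[(z^2-g^2)\tilde S]\le k^2\big(\mathbb E_x[\zeta^2\tilde S]-p\big).$$

Recall that $\exp(\operatorname{arcsinh}z)=z+\sqrt{1+z^2}$. By concavity, the square root is at most $\rho+(z^2-g^2)/(2\rho)$, and also at most $1+z^2/2$. Use the first bound when $\tilde S=1$ and the second when $\tilde S=0$ to get

$$\mathbb E_x\exp(\operatorname{arcsinh}z)\le1-pj+\frac{k^2}{2\rho}\big(\mathbb E_x[\zeta^2\tilde S]-p\big)+\frac{k^2}2\,\mathbb E_x[\zeta^2(1-\tilde S)].\tag{8}$$

We claim that $\mathbb E_x\exp(\operatorname{arcsinh}(ky_l(g)))\le1-v_xj$ for $l=1,2$.

For $l=1$, take $\zeta=\xi$ and $\tilde S=S$. By (1), $\mathbb E_x[\xi S]\ge0$. If $\mathbb P_x\{S^*=1\}\le5v_x$, then $S=S^*$. The last term of (8) vanishes, the term before it is nonpositive by E2, and $p\ge v_x$. Otherwise $p=5v_x$, and Lemma 1A bounds (8) by $1-5v_xj+4v_xj$.

For $l=2$, take $\tilde S=S_{\lambda(x)-g}$ and $\zeta=-\tilde S(\Delta-\mu)$, where $\mu=\mathbb E_x[\Delta\mid\tilde S=1]\ge0$. Then $y_2(g)=-\tilde S(\Delta+g)\le\zeta-\tilde Sg$. Again the last term of (8) vanishes, the term before it is nonpositive, and $p\ge v_x$. This proves the claim.

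Since $\sinh R>2$, clipping raises $\exp(\operatorname{arcsinh}z)$ by at most $e^{-R}1\{z<-2\}$. By (6), $ky_l(g)<-2$ requires $k|\xi|>1$ or $Skg>1$. The first event has probability at most $4v_xk^2$. The second is possible only if $k^2>1/2$, so it has probability at most $10v_xk^2$. Therefore

$$\mathbb E_x\exp(\chi(ky_l(g)))\le1-v_xj+28e^{-R}v_xj=1-(1-\eta/4)v_xj .$$

Now use $e^{\theta z}\le1+\theta(e^z-1)$ for $\theta\in[0,1]$, and integrate over $x$. □

The next lemma is the reason for the taper. It moves a supremum over $\delta$ inside the expectation, at a cost that does not depend on the distribution of $X$.

LEMMA 3A. *Suppose $\Gamma\le\gamma$ on a nonempty set $\mathcal D\subset\mathbb R^K$. Let $U(x)=\sup_{\delta\in\mathcal D}|\phi(x)'\delta|$. Then*

$$\mathbb E\big[V\,\theta(X,U(X))^2\,j(g(X,U(X)))\big]\le4(K+1)(8/\eta)^K\gamma,$$

*where values at $U=\infty$ are defined as limits.*

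PROOF. The integrand is continuous and nondecreasing in $U$. By separability and monotone convergence, we may take $\mathcal D$ finite. Let $\mathcal K$ be the convex hull of $\mathcal D\cup-\mathcal D$. By Carathéodory's theorem, each $\delta\in\mathcal K$ is a convex combination of $K+1$ points $\delta_l\in\mathcal D\cup-\mathcal D$. Then $|\phi'\delta|\le\max_l|\phi'\delta_l|$. Since $\theta j(g)$ is nondecreasing in $|u|$, it follows that $\Gamma\le(K+1)\gamma$ on $\mathcal K$.

Let $\tilde\delta$ be uniform on $\mathcal K$, relative to its linear span. Fix $x$ with $U>b$, and drop $x$ from the notation. Choose $\delta^*\in\mathcal K$ with $\phi'\delta^*=U$, and put $\tau=(U-b)/(4U)$. The set $(1-\tau)\delta^*+\tau\mathcal K$ lies in $\mathcal K$ and has probability at least $\tau^K$. On this set, $u=\phi'\tilde\delta$ lies between $(1-2\tau)U=(U+b)/2$ and $U$. There,

$$j(g(u))\ge j(g(U))/4,\qquad\theta(u)\ge2^{-K}\theta(U).$$

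Also $\theta(U)\le(4\tau/\eta)^K$. Averaging over $\tilde\delta$ gives

$$\mathbb E_{\tilde\delta}[\theta(u)j(g(u))]\ge\tfrac14(\tau/2)^K\theta(U)j(g(U))\ge\tfrac14(\eta/8)^K\theta(U)^2j(g(U)).$$

The last expression is zero when $U\le b$. Multiply by $v_x$ and integrate over $x$. By Fubini's theorem, the left side becomes $\mathbb E\,\Gamma(\tilde\delta)\le(K+1)\gamma$. □

We use two standard facts (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Consider a pointwise separable VC-subgraph class with envelope $H$. Its $L_2$ covering number at radius $\tau\|H\|_2$ is bounded in terms of $\tau$ and the VC dimension alone. Also, the expected supremum of its absolute centered sums over $n$ iid observations is at most $c\sqrt n\|H\|_2$, where $c$ depends only on that dimension.

LEMMA 4A. *Suppose $\Gamma\le2\gamma$ on $\mathcal D$. Then*

$$\mathbb E\sup_{\delta\in\mathcal D}\Big|\sum_i\big(F_\delta(O_i)-\mathbb EF_\delta\big)\Big|\le C\sqrt{n\gamma}.$$

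*For each $\tau>0$, $\mathcal D$ can be split into at most $N=N(\tau,K,\eta)$ cells, within each of which $\mathbb E(F_\delta-F_{\bar\delta})^2\le\tau^2\gamma$.*

PROOF. Fix $O$. Let $\theta_*$ and $k_*$ be the values of $\theta$ and $k(g)$ at $u=U(X)$. We bound the total variation of the continuous function $F(O,\cdot)$ on $|u|\le U(X)$.

For $y=y_1$ or $y_2$, write $\chi(ky)=\chi(ky^+)-\chi(ky^-)$. As functions of $g$, $k$ is nondecreasing with values in $[0,k_*]$, and $y^+$ is nonincreasing with values in $[0,|\xi|]$. Since $\chi$ is 1-Lipschitz, the first term has variation at most $2k_*|\xi|$. The second term is nondecreasing. By (6), it is at most

$$k|\xi|+S\min(R,kg)\le k_*(|\xi|+2RS),$$

because $kg\le k$ when $g\le1$, and $k>1/2$ otherwise. So $\chi(ky)$ starts at zero and has variation at most $3Rk_*(|\xi|+S)$. Multiplying by the monotone taper and adding over the two signs of $u$ bounds the variation of $F(O,\cdot)$ by

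$$H(O)=12R\,\theta_*k_*(|\xi|+S).$$

By Lemma 1A, $\mathbb E_x(|\xi|+S)^2\le18v_x$. Since $k^2\le2j$, Lemma 3A gives $\mathbb EH^2\le C\gamma$.

Take the Jordan decomposition $F=F^{(1)}-F^{(2)}$ in $u$. Each part is measurable, continuous and nondecreasing in $u$, zero at $u=0$, and bounded in absolute value by $H$ on $|u|\le U(X)$. The subgraph of $F^{(l)}(O,\phi(X)'\delta)$ has the form

$$\{(O,t):\ \phi(X)'\delta>\omega_l(O,t)\},$$

where $\omega_l$ is an extended real function not depending on $\delta$. Points at which $\omega_l$ is infinite cannot belong to a shattered set. On the remaining points, these are positivity sets of functions in a space of dimension at most $K+1$. So each part forms a VC-subgraph class of dimension at most $K+1$, with envelope $H$. Continuity in $\delta$ gives separability. Apply the two facts above to each part. □

We also use the inequality of Bousquet (2002, Theorem 2.3), in the following weakened form. Let $\Xi$ be the supremum of the absolute sums, over $n$ iid observations, of countably many centered functions. Suppose these are bounded in absolute value by $c$ and have variance at most $\nu$. Then for $t>0$,

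$$\mathbb P\{\Xi\ge\mathbb E\Xi+t\}\le\exp\Big(-\frac t{2c}\log\Big(1+\frac{ct}{n\nu+2c\,\mathbb E\Xi}\Big)\Big).\tag{9}$$

PROOF OF THEOREM 2. First consider a shell $\mathcal D=\{\delta:\gamma\le\Gamma(\delta)\le2\gamma\}$, where $0<\gamma\le1$. Choose $\tau$, depending only on $\eta$, so small that

$$\frac\eta{64R}\log\Big(1+\frac{\eta R}{4\tau^2}\Big)\ge\log\frac1\eta .$$

Split $\mathcal D$ into at most $N$ cells as in Lemma 4A. In each cell, choose a representative at which $\mathbb EF_\delta$ is within $1/n$ of its supremum over the cell. Let $\pi\delta$ denote the representative of $\delta$. Let $\Xi$ be the supremum over $\mathcal D$ of the absolute centered sums of $F_\delta-F_{\pi\delta}$. By continuity, a countable subset of each cell gives the same supremum. For $\delta\in\mathcal D$,

$$\sum_iF_\delta(O_i)\le\sum_iF_{\pi\delta}(O_i)+\Xi+1.\tag{10}$$

Lemma 4A gives $\mathbb E\Xi\le C\sqrt{n\gamma}$. So there is an $n_0=n_0(K,\eta)\ge1/(1-\eta)$ such that $n\gamma\ge n_0$ implies

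$$\mathbb E\Xi+1\le\eta n\gamma/8,\qquad8R\,\mathbb E\Xi\le\tau^2n\gamma .$$

Suppose $n\gamma\ge n_0$. Apply (9) with $c=4R$, $\nu=\tau^2\gamma$, and $t=\eta n\gamma/8$ to get

$$\mathbb P\{\Xi+1\ge\eta n\gamma/4\}\le\eta^{n\gamma}\le[1-(1-\eta)\gamma]^n .$$

The last step uses the convexity of $\gamma\mapsto\eta^\gamma$ on $[0,1]$. For each representative $\delta$, Markov's inequality and Lemma 2A give

$$\mathbb P\Big\{\sum_iF_\delta(O_i)\ge-\eta n\gamma/4\Big\}\le\big[e^{\eta\gamma/4}(1-(1-\eta/4)\gamma)\big]^n\le[1-(1-\eta)\gamma]^n,$$

since $e^{\eta\gamma/4}\le1+\eta\gamma/2$. By (7) and (10),

$$\mathbb P\{T(\beta_0,\delta)\ge0\text{ for some }\delta\in\mathcal D\}\le(N+1)[1-(1-\eta)\gamma]^n.\tag{11}$$

Now put $\gamma_0=J((1-\eta)\epsilon)$ and $\alpha=[1-(1-\eta)\gamma_0]^n$. If $n\gamma_0<n_0$, then $\alpha\ge\eta^{n_0}$, and the theorem holds with $C\ge\eta^{-n_0}$. So suppose $n\gamma_0\ge n_0$, in which case $\alpha\le1/2$.

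Wherever $g(x,(1-\eta)u)>0$, we have $\theta(x,u)=1$. Hence

$$\theta(x,u)\,j(g(x,u))\ge j(g(x,(1-\eta)u)).$$

It follows that $|\phi(x_0)'\delta|>\epsilon$ implies $\Gamma(\delta)\ge\gamma_0$. All such $\delta$ therefore lie in the shells with $\gamma=2^l\gamma_0\le1$, $l\ge0$. By Bernoulli's inequality, $[1-(1-\eta)2^l\gamma_0]^n\le\alpha^{2^l}$. Summing (11) gives

$$\mathbb P\{\beta_0\notin\mathcal C_\epsilon\}\le(N+1)\sum_{l\ge0}\alpha^{2^l}\le2(N+1)\alpha .$$

Since $b(x_0)=0$, we have $\lambda(x_0)=\phi(x_0)'\beta_0$. This proves the first claim, and (3) gives the others. □

The last lemma uses the notation of Section 4.2, with general $\sigma$.

LEMMA 5A. *The minimum $A$ is attained and positive. Under E3, $\liminf_{\epsilon\to0}J(\epsilon)/\epsilon^q\ge B$. If the ratio in E3 converges to $w$, then $J(\epsilon)/\epsilon^q\to B$.*

PROOF. Any sequence of polynomials of bounded degree with $p(0)=1$ has a subsequence of one of two kinds. Either it converges to such a polynomial, or $|p(z)|\to\infty$ for almost every $z$. To see the second alternative when the coefficients are unbounded, divide by their norm and extract a nonzero limit. Fatou's lemma, applied to a minimizing sequence, now shows that $A$ is attained. It is positive because $p(0)=1$.

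Put $r=(\epsilon/L)^{1/s}$ and $x=x_0+rz$, and write $\phi(x)'\delta=\epsilon p(z)$. Let $w_r(z)$ be the ratio in E3 at $x$. Then

$$\frac{L^{(d+a)/s}J(\epsilon)}{\epsilon^q}=\inf_p\int_{|z|\le r_0/r}\epsilon^{-2}\,j\Big(\frac\epsilon\sigma(|p(z)|-|z|^s)^+\Big)\,w_r(z)\,|z|^a\,dz .$$

Take near minimizers along any sequence $\epsilon\to0$, and pass to a subsequence of one of the two kinds. The function $j$ is increasing, and $j(g)\sim g^2/2$ as $g\to0$. By Fatou's lemma, the lower limit is at least $wA/(2\sigma^2)$ in the first case and is infinite in the second.

For the upper limit, insert the polynomial attaining $A$. Its degree is less than $s$, so the integrand vanishes outside a fixed bounded set. Since $j(g)\le g^2/2$, dominated convergence completes the proof. □
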